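# SHARP RATES AND EFFICIENT ESTIMATION FOR THE DISPERSION OF THE MULTIVARIATE MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose and Chaudhuri (1993) estimated the asymptotic dispersion matrix of the $L_1$ median by splitting the sample. For locally bounded densities they obtained the rate $n^{-1/2}$ in dimensions $d\ge3$, and $o(n^{-r})$ for every $r<1/2$ when $d=2$. We remove the splitting and determine the optimal rates. If the distribution is not carried by a hyperplane and gives mass $O(r^2)$ to the ball of radius $r$ about its median, the full-sample plug-in estimate has error $O_p(n^{-1/2}\log n)$ and admits a Gaussian approximation at an explicit scale. At every density bounded near its median, this estimate is locally asymptotically minimax in the nonparametric model. In the plane, $n^{-1/2}\log n$ is the minimax rate over densities on the unit disc with a common bound $L>1/\pi$, and no estimate is $n^{1/2}$-consistent at all of them. At a planar $\beta$-Hölder density that is positive at its median, the minimax rate over small Hölder neighborhoods is $(\log n/n)^{1/2}$. For known $\beta$ we attain the exact constant, with an asymptotic covariance $1/(1+\beta)$ times that of the plug-in estimate.

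*Key words and phrases:* Asymptotic dispersion matrix, $L_1$ median, local asymptotic minimaxity, plug-in estimate, rate of convergence, small ball condition.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $R^d$, $d\ge2$. Their $L_1$ median $\hat\theta_n$ minimizes $\sum_i|X_i-\phi|$ over $\phi$. Under mild conditions $n^{1/2}(\hat\theta_n-\theta)$, where $\theta$ is the population median, has a normal limit with dispersion matrix $\Sigma=A^{-1}BA^{-1}$ (see Brown (1983) and Chaudhuri (1992)). Here $B$ is the second moment matrix of the direction of $X-\theta$, and $A$ is the expected Hessian of the Euclidean norm at $X-\theta$. This Hessian has size $|X-\theta|^{-1}$, and its singularity is the main difficulty in estimating $\Sigma$.

Bose and Chaudhuri (1993) computed the median from one part of the sample and averaged over the other part to estimate $A$ and $B$. Their Theorem 2.1 assumes a density that is bounded on bounded sets. It gives the error $O_p(n^{-1/2})$ for $B$, and also for $A$ when $d\ge3$. For $A$ in the plane it gives $o_p(n^{-r})$ for every $r<1/2$. They pointed out that observations close to $\hat\theta_n$ obstruct the analysis of the unsplit estimate, and they left the question of efficiency open.

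Later work has treated parts of the problem. Möttönen *et al.* (2010) proved consistency of the empirical versions of $A$ and $B$ for densities that are bounded and continuous near the median (see also the review in Möttönen *et al.* (2023)). Dürre *et al.* (2014) proved asymptotic normality of the estimate of $B$ with an estimated center, assuming $E|X-\theta|^{-3/2}<\infty$ and suitable behavior of that center. Recursive estimates were studied by Godichon-Baggioni (2019) and by Godichon-Baggioni and Lu (2023). The latter obtained almost sure rates for $A$ and $B$ under the condition $\sup_\phi E|X-\phi|^{-6}<\infty$, which cannot hold when $d\le6$. The exceptional role of the plane is also familiar from work on the Bahadur representation of $\hat\theta_n$ (Chaudhuri (1992), Niemiro (1992), Koltchinskii (1994)). We know of no earlier determination of the optimal planar rate for $\Sigma$, and of no proof that the unsplit estimate is efficient.

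In Section 2 we give a linear expansion of the unsplit estimate under a small ball condition at the single point $\theta$, without requiring a density. We then show that this estimate is locally asymptotically minimax at every distribution covered by Bose and Chaudhuri. Two further theorems give matching upper and lower bounds in the plane, one for bounded densities and one for Hölder densities that are positive at the median. Section 3 contains the proofs.

## 2. The estimates, main results and discussion

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and arrays. We put $\mu F=\int F\,d\mu$, and $DF(x)[t]$ is the derivative of $F$ at $x$ in the direction $t$. Throughout,
$$h=n^{-1/2}.$$
For $x\ne0$ let
$$U(x)=x/|x|,\qquad W(x)=U(x)U(x)^T,\qquad Q(x)=DU(x)=|x|^{-1}\{I_d-W(x)\},$$
and let all three vanish at $0$.

A median $\theta_\mu$ of a probability measure $\mu$ is a minimizer of $\phi\mapsto\int(|x-\phi|-|x|)\,d\mu(x)$. It exists, and it is unique unless $\mu$ is carried by a line (Kemperman (1987)). In the exceptional case any measurable choice may be used. Define
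$$A(\mu)=\mu Q(\cdot-\theta_\mu),\qquad B(\mu)=\mu W(\cdot-\theta_\mu),\qquad \Sigma(\mu)=A(\mu)^{-1}B(\mu)A(\mu)^{-1},$$
reading the inverse of a singular matrix as zero. We identify a density with its distribution. For the distribution $P$ of $X$ we write simply $\theta,A,B,\Sigma$. For the empirical measure $\mathbb P_n$ we obtain $\hat\theta_n$ and the *plug-in estimates*
$$\hat A_n=\frac1n\sum_{i=1}^nQ(X_i-\hat\theta_n),\qquad \hat B_n=\frac1n\sum_{i=1}^nW(X_i-\hat\theta_n),\qquad \hat\Sigma_n=\hat A_n^{-1}\hat B_n\hat A_n^{-1}.$$

*Condition* 2.1. $P$ is not carried by a hyperplane, and $R=|X-\theta|$ satisfies $P(R\le r)=O(r^2)$ as $r\downarrow0$.

*Condition* 2.2. $P$ has a density that is bounded in a neighborhood of $\theta$.

The assumption of Bose and Chaudhuri implies Condition 2.2, which implies Condition 2.1. For uniform statements, let $\mathcal P_K$ consist of those $P$ for which $P(R\le r)\le Kr^2$ for all $r>0$ and all eigenvalues of $A$ and $B$ are at least $1/K$. Every $P$ satisfying Condition 2.1 belongs to some $\mathcal P_K$.

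Put
$$\Gamma_n=E\{DQ(X-\theta)1(R>h)\},\qquad \Lambda=E\{DW(X-\theta)\},$$
$$s_n^2=1+E\{R^{-2}1(R>h)\}+|\Gamma_n|^2 .$$
For a symmetric matrix $a$ let $\Phi(a)=A^{-1}a\Sigma+\Sigma aA^{-1}$. With $y=x-\theta$, define
$$\begin{aligned}
q_n(x)&=Q(y)1(|y|>h)-E\{Q(X-\theta)1(R>h)\},\\
a_n(x)&=q_n(x)-\Gamma_n[A^{-1}U(y)],\\
b(x)&=W(y)-B-\Lambda[A^{-1}U(y)],\\
\psi_n(x)&=A^{-1}b(x)A^{-1}-\Phi(a_n(x)).
\end{aligned}$$
Let $Z_n$ be a centered Gaussian symmetric matrix with the same covariance as $\psi_n(X)/s_n$. When $ER^{-2}<\infty$, let $\psi_\infty$ be defined like $\psi_n$ but without the indicators.

**THEOREM 2.1.** *Let $d\ge2$.*

(a) *For each $K$, uniformly over $P\in\mathcal P_K$, we have $s_n=O(\log n)$ and*
$$\hat A_n-A=\mathbb P_na_n+O_p(h),\qquad \hat B_n-B=\mathbb P_nb+O_p(h^2\log n),\qquad \hat\Sigma_n-\Sigma=\mathbb P_n\psi_n+O_p(h).$$
*In particular $\hat B_n-B=O_p(n^{-1/2})$, while $\hat A_n-A$ and $\hat\Sigma_n-\Sigma$ are $O_p(n^{-1/2}s_n)$, and hence $O_p(n^{-1/2}\log n)$.*

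(b) *If $P$ is fixed and satisfies Condition 2.1, then for every bounded continuous $\ell$,*
$$E\ell\{n^{1/2}(\hat\Sigma_n-\Sigma)/s_n\}-E\ell(Z_n)\to0 .$$
*If $ER^{-2}<\infty$, then $s_n$ has a finite limit, and $n^{1/2}(\hat\Sigma_n-\Sigma)$ converges to the centered normal law with the covariance of $\psi_\infty(X)$. If $ER^{-2}=\infty$, then $s_n\to\infty$ and $E|Z_n|^2$ is eventually bounded away from zero and infinity.*

Under Condition 2.2 the first case of (b) always occurs when $d\ge3$. In the plane two effects can make $s_n$ diverge. The variance of the truncated Hessian contributes up to order $(\log n)^{1/2}$. The sensitivity $\Gamma_n$ of $A$ to a displacement of the center contributes up to order $\log n$.

The next theorem shows that both effects belong to the estimation problem itself. A *loss function* will mean a bounded, continuous, nonnegative, even function on the symmetric matrices whose sublevel sets are convex. Let $\mathcal N_n(M)$ be the set of distributions $P'$ with
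$$dP'=(1+hg)\,dP,\qquad Pg=0,\qquad Pg^2\le M^2,\qquad |hg|\le1 .$$

**THEOREM 2.2.** *Let $d\ge2$, let $P$ satisfy Condition 2.2, and let $\ell$ be a loss function. With $s_n$ and $Z_n$ computed at $P$, every sequence of estimates $T_n$ satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\Big[\sup_{P'\in\mathcal N_n(M)}E_{P'}\ell\{n^{1/2}(T_n-\Sigma(P'))/s_n\}-E\ell(Z_n)\Big]\ge0.\tag{2.1}$$
*The plug-in estimate attains this bound: for every $M$,*
$$\sup_{P'\in\mathcal N_n(M)}\big|E_{P'}\ell\{n^{1/2}(\hat\Sigma_n-\Sigma(P'))/s_n\}-E\ell(Z_n)\big|\to0.\tag{2.2}$$

We now turn to the plane. For $L>1/\pi$, let $\mathcal F_L$ be the set of densities that vanish outside the unit disc and are bounded by $L$. It is a complete metric space under the $L_1$ distance.

**THEOREM 2.3.** *Let $d=2$ and $L>1/\pi$. Then $\hat\Sigma_n-\Sigma=O_p(n^{-1/2}\log n)$ uniformly over $\mathcal F_L$. Conversely, there is $c_L>0$ such that, for every nonempty open subset $\mathcal O$ of $\mathcal F_L$,*
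$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal O}P_f\{|T_n-\Sigma(f)|>c_Ln^{-1/2}\log n\}>1/6.\tag{2.3}$$
*Moreover, for every sequence of estimates $T_n$ there is a dense $G_\delta$ set of $f\in\mathcal F_L$ for which the probability in (2.3) exceeds $1/6$ for infinitely many $n$.*

The last assertion concerns fixed densities. Thus even if one asks only for a rate valid at each bounded density separately, as Bose and Chaudhuri did, no estimate achieves $o_p(n^{-1/2}\log n)$.

Smoothness removes one factor $(\log n)^{1/2}$. Further smoothness improves only the constant. Let $\beta>0$, let $m$ be the largest integer less than $\beta$, and put
$$\|f\|_\beta=\max_{0\le k\le m}\sup_x|D^kf(x)|+\sup_{x\ne y}\frac{|D^mf(x)-D^mf(y)|}{|x-y|^{\beta-m}} .$$
Choose an infinitely differentiable $w$ on $[0,\infty)$ that equals $0$ near $0$, equals $1$ on $[1,\infty)$, and satisfies
$$\int_0^1\{1-w(r)\}r^k\,dr=0,\qquad 0\le k\le m.\tag{2.4}$$
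These are the usual moment conditions of higher order kernels. They can be met by adding to a smooth step function the product of a bump function and a suitable polynomial of degree at most $m$. With $\lambda=n^{-1/(2+2\beta)}$, define
$$\tilde Q(x)=w(|x|/\lambda)Q(x),\qquad \tilde A_n=\mathbb P_n\tilde Q(\cdot-\hat\theta_n),\qquad \tilde\Sigma_n=\tilde A_n^{-1}\hat B_n\tilde A_n^{-1}.$$

**THEOREM 2.4.** *Let $d=2$, and let $P$ have a density $f$ with $\|f\|_\beta<\infty$ and $f(\theta)>0$. Put $r_n=(n/\log n)^{1/2}$ and $Z=\Phi(G)$, where*
$$G=\Big\{\frac{\pi f(\theta)}8\Big\}^{1/2}\begin{pmatrix}\sqrt2\,\xi_0+\xi_1&\xi_2\\ \xi_2&\sqrt2\,\xi_0-\xi_1\end{pmatrix}$$
*and $\xi_0,\xi_1,\xi_2$ are independent standard normal variables.*

(a) *$r_n(\hat\Sigma_n-\Sigma)$ converges in distribution to $Z$.*

(b) *Let $\mathcal H(\delta)$ be the set of densities $f'$ with $\|f'-f\|_\beta+\int|f'-f|\le\delta$. For every loss function $\ell$, every $\delta>0$ and every sequence of estimates $T_n$,*
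$$\liminf_{n\to\infty}\sup_{f'\in\mathcal H(\delta)}E_{f'}\ell\{r_n(T_n-\Sigma(f'))\}\ge E\ell\{(1+\beta)^{-1/2}Z\},\tag{2.5}$$
*whereas*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{f'\in\mathcal H(\delta)}\big|E_{f'}\ell\{r_n(\tilde\Sigma_n-\Sigma(f'))\}-E\ell\{(1+\beta)^{-1/2}Z\}\big|=0.\tag{2.6}$$

Part (b) is compatible with Theorem 2.2. The sets $\mathcal N_n(M)$ contain rough perturbations, located at distances between $h$ and $\lambda$ from $\theta$, which a Hölder constraint excludes.

## 3. Proofs of the theorems

All estimates considered are translation invariant, so we take $\theta=0$ and write $R=|x|$ whenever one underlying $P$ is in view. The letters $c$ and $C$ denote positive constants that do not depend on $n$. In statements about $\mathcal P_K$ they do not depend on $P$ either.

For $P\in\mathcal P_K$ we have $P\{0\}=0$, and therefore $PU=0$. Integration by parts gives, for $0<r\le1$,
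$$P\{R^{-1}1(R\le r)\}\le2Kr,\qquad P(R\vee r)^{-2}\le1+2K\log(1/r),\qquad P(R\vee r)^{-k}\le3Kr^{2-k}\quad(k=3,4).\tag{3.1}$$
If $P$ is fixed and $PR^{-2}<\infty$, then $P(R\le r)=o(r^2)$. The first and third quantities in (3.1) are then $o(r)$ and $o(r^{2-k})$.

By homogeneity, $|D^kU|+|D^kW|\le CR^{-k}$ and $|D^kQ|\le CR^{-k-1}$ for each fixed $k$. Hence, on $\mathcal P_K$, the eigenvalues of $A$, $B$ and $\Sigma$ lie in $[c,C]$, and
$$s_n\le C\log n,\qquad |b|\le C,\qquad P|q_n|\le C,\qquad P|a_n|^2+P|\psi_n|^2\le Cs_n^2.\tag{3.2}$$
The functions $q_n,a_n,b,\psi_n$ have mean zero under $P$. For symmetric $a$ we have $\langle a,\Phi(a)\rangle=2|A^{-1/2}a\Sigma^{1/2}|^2$, so that
$$|\Phi(a)|\ge c|a|.\tag{3.3}$$

The next proposition applies both to empirical measures and to perturbations of $P$. It will supply upper and lower bounds alike.

**PROPOSITION 3.1.** *Fix $K$ and $M$. Let $P\in\mathcal P_K$ and $P'\in\mathcal N_n(M)$, both possibly depending on $n$. Suppose that either*

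(i) *$\mu_n$ is the empirical measure of $n$ independent observations from $P'$, or*

(ii) *$\mu_n=P'$, and $P$ is fixed and satisfies Condition 2.2.*

*Then*
$$A(\mu_n)-A=\mu_na_n+O_p(h),\qquad B(\mu_n)-B=\mu_nb+O_p(h^2\log n),\qquad \Sigma(\mu_n)-\Sigma=\mu_n\psi_n+O_p(h).$$
*If $P$ is fixed and $PR^{-2}<\infty$, both $O_p(h)$ terms are $o_p(h)$. In case* (ii) *all remainders are nonrandom.*

PROOF. We have $P'\le2P$, and $|(P'-P)F|\le Mh(P|F|^2)^{1/2}$ by the Cauchy–Schwarz inequality. So in both cases, for nonrandom $F$,
$$E\mu_n|F|\le2P|F|,\qquad E|(\mu_n-P)F|^2\le(2+M^2)h^2P|F|^2.\tag{3.4}$$
Let $t_n$ be the median of $\mu_n$.

*Step 1: the median and the matrix $B$.* This step is a version of the standard convexity argument for Bahadur representations (cf. Niemiro (1992)). For $F=U$ or $F=W$, and $x\ne0$,
$$|F(x-t)-F(x)+DF(x)[t]|\le C\min(|t|/R,\ |t|^2/R^2).$$
This follows from Taylor's theorem when $|t|\le R/2$, and from $|F|\le1$ and $|DF|\le C/R$ otherwise. By (3.1), $P\min(h/R,h^2/R^2)=O(h^2\log n)$. Splitting at $R=h$ and using (3.1) and (3.4), we also get $(\mu_n-P)DF=O_p\{h(\log n)^{1/2}\}$. Therefore, for each fixed $\kappa$,
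$$\sup_{|t|\le\kappa h}|\mu_nF(\cdot-t)-\mu_nF+(PDF)[t]|=O_p(h^2\log n).\tag{3.5}$$

The vector $-\mu_nU(\cdot-t)$ is a subgradient at $t$ of the convex function minimized by $t_n$. By (3.5), uniformly on the sphere $|t|=\kappa h$,
$$\langle t,-\mu_nU(\cdot-t)\rangle\ge\kappa^2h^2/K-\kappa h|\mu_nU|-o_p(h^2).$$
If the left side is positive on the whole sphere, no minimizer lies outside the sphere. Since $\mu_nU=O_p(h)$, taking $\kappa$ large shows that $t_n=O_p(h)$.

The optimality condition at $t_n$ is $|\mu_nU(\cdot-t_n)|\le\mu_n\{t_n\}$. When $|t_n|\le\kappa h$, the right side is at most $\mu_n(R\le\kappa h)=O_p(h^2)$. Thus (3.5) gives
$$t_n=A^{-1}\mu_nU+O_p(h^2\log n).\tag{3.6}$$
Inserting (3.6) in (3.5) with $F=W$ proves the expansion of $B(\mu_n)$.

*Step 2: mass very close to $t_n$.* For $0<\epsilon<1$ let
$$N_n(\epsilon)=\int_{0<|x-t_n|\le\epsilon h}|x-t_n|^{-1}\,d\mu_n(x).$$
We claim that, for every $\delta>0$,
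$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Pr\{N_n(\epsilon)>\delta h\}=0.\tag{3.7}$$
In case (ii), $t_n\to0$ and the densities of $\mu_n$ are uniformly bounded near $0$. Hence $N_n(\epsilon)\le C(\epsilon h)^{d-1}\le C\epsilon h$ for large $n$, which proves (3.7).

In case (i), put $t_{n,i}=n^{-1}\sum_{j\ne i}A^{-1}U(X_j)$. This vector is independent of $X_i$, and $\max_i|t_n-t_{n,i}|=o_p(h)$ by (3.6). The first coordinate of $A^{-1}U$ is bounded, and its variance under $P'$ is $\Sigma_{11}+O(h)\ge c$ for large $n$. The Berry–Esseen theorem, applied to this coordinate, gives
$$\sup_x\Pr(|t_{n,i}-x|\le2\epsilon h)\le C(\epsilon+h).$$
Suppose that $|t_n|\le\kappa h$, $\max_i|t_n-t_{n,i}|\le\epsilon h$ and $N_n(\epsilon)>0$. Then some $i$ satisfies both $|X_i|\le(\kappa+1)h$ and $|t_{n,i}-X_i|\le2\epsilon h$. By independence, the probability that such an $i$ exists is at most
$$n\cdot2K(\kappa+1)^2h^2\cdot C(\epsilon+h)=2CK(\kappa+1)^2(\epsilon+h).$$
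Letting $n\to\infty$, then $\epsilon\downarrow0$, and finally $\kappa\to\infty$ proves (3.7).

*Step 3: the matrices $A$ and $\Sigma$.* Let
$$\Delta_n=A(\mu_n)-A-\mu_nq_n+\Gamma_n[t_n].$$
Fix $\kappa\ge1$ and work on the event $|t_n|\le\kappa h/2$. Expanding $Q(x-t_n)$ for $R>\kappa h$, we obtain
$$\begin{aligned}
\Delta_n={}&\mu_n\{Q(\cdot-t_n)1(R\le\kappa h)\}-\mu_n\{(Q-DQ[t_n])1(h<R\le\kappa h)\}\\
&-P\{Q1(R\le h)\}-(\mu_n-P)\{DQ\,1(R>h)\}[t_n]+e_n,
\end{aligned}$$
where $|e_n|\le C|t_n|^2\mu_n(R\vee h)^{-3}$. In the first term, separate the points within distance $\epsilon h$ of $t_n$ from the others, and recall that $Q(0)=0$. This gives
$$\begin{aligned}
|\Delta_n|\le C\big[&N_n(\epsilon)+(\epsilon^{-1}+\kappa)h^{-1}\mu_n(R\le\kappa h)+P\{R^{-1}1(R\le h)\}\\
&+\kappa h\,|(\mu_n-P)\{DQ\,1(R>h)\}|+\kappa^2h^2\mu_n(R\vee h)^{-3}\big],
\end{aligned}$$
with $C$ depending only on $d$. For fixed $\epsilon$ and $\kappa$, each of the last four terms has expectation $O(h)$, by (3.1) and (3.4). For the term containing $DQ$ we use $P(R\vee h)^{-4}=O(h^{-2})$. If $P$ is fixed and $PR^{-2}<\infty$, these four expectations are $o(h)$.

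Choose $\kappa$ large and then, by (3.7), $\epsilon$ small. It follows that $\Delta_n=O_p(h)$, and that $\Delta_n=o_p(h)$ in the case just mentioned. By (3.6),
$$\Gamma_n[t_n]=\Gamma_n[A^{-1}\mu_nU]+O_p(h^2\log^2n),$$
and the expansion of $A(\mu_n)$ follows.

Finally, (3.2) and (3.4) show that $A(\mu_n)-A$ and $B(\mu_n)-B$ are $O_p(h\log n)$. The derivative of $(A,B)\mapsto A^{-1}BA^{-1}$ sends $(a,b)$ to $A^{-1}bA^{-1}-\Phi(a)$. The quadratic remainder is $O_p(h^2\log^2n)=o_p(h)$, which gives the expansion of $\Sigma(\mu_n)$. □

For the exact lower bounds we use the following case of the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5). Its hypotheses on $g_n$ give local asymptotic normality with information $J$, by Taylor expansion of the log likelihood. If $J$ is singular, one restricts $\tau$ to its range.

*Fact* 3.1. Let $g_n$ be functions with values in the symmetric matrices such that $Pg_n=0$, $\sup|g_n|=o(n^{1/2})$, and the covariance operator of $g_n$ under $P$ tends to $J$. For symmetric $\tau$ and large $n$, let $dP_{n,\tau}=(1+h\langle\tau,g_n\rangle)\,dP$. Suppose that, for some positive numbers $\nu_n$ and a linear map $H$,
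$$\nu_n\{\Sigma(P_{n,\tau})-\Sigma\}\to HJ\tau\quad\text{for every }\tau .$$
Then, for every loss function $\ell$ and all estimates $T_n$,
$$\sup_I\liminf_{n\to\infty}\max_{\tau\in I}E_{P_{n,\tau}}\ell\{\nu_n(T_n-\Sigma(P_{n,\tau}))\}\ge E\ell(H\xi),$$
where $I$ ranges over finite sets and $\xi\sim N(0,J)$. The same statement holds along subsequences.

### 3.1 *The case $d\ge2$: Theorems 2.1 and 2.2*

Take $P'=P$ in case (i) of Proposition 3.1. Since $P$ may vary arbitrarily in $\mathcal P_K$ with $n$, the expansions are uniform. Together with (3.2) this proves Theorem 2.1(a).

Now fix $P$ satisfying Condition 2.1. Let $\zeta_n=\psi_n/s_n$, and let $J_n$ be its covariance operator, which is bounded by (3.2). If $PR^{-2}=\infty$, then $s_n\to\infty$ by monotone convergence. Whether or not $PR^{-2}$ is finite, Proposition 3.1 therefore gives
$$n^{1/2}\{\Sigma(\mu_n)-\Sigma\}/s_n=n^{1/2}\mu_n\zeta_n+o_p(1).\tag{3.8}$$
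Similarly, by (3.1) and the remark after it, in both cases
$$P|\zeta_n|^4\le C\{1+s_n^{-4}P(R\vee h)^{-4}\}=o(n).\tag{3.9}$$

Let $P'\in\mathcal N_n(M)$. Then $P'\zeta_n=O(h)$ and $P'|\zeta_n|^4=o(n)$. The second moments of $\zeta_n$ under $P'$ and $P$ differ by at most $Mh(P|\zeta_n|^4)^{1/2}=o(1)$. By Lyapunov's theorem, under sampling from $P'$ and along any subsequence on which $J_n\to J$,
$$n^{1/2}(\mathbb P_n-P')\zeta_n\to N(0,J)\quad\text{in distribution}.\tag{3.10}$$
Along that subsequence $Z_n$ has the same limit. Every subsequence has a further subsequence of this kind. Taking $P'=P$ and using (3.8) proves the Gaussian approximation in Theorem 2.1(b).

If $PR^{-2}<\infty$, dominated convergence shows that $\Gamma_n$ and $s_n$ converge and that $\psi_n\to\psi_\infty$ in $L_2(P)$. This gives the stated normal limit. If $PR^{-2}=\infty$, observe that
$$P|q_n|^2=(d-1)P\{R^{-2}1(R>h)\}+O(1),\qquad P|\Gamma_n[A^{-1}U]|^2\ge c|\Gamma_n|^2 .$$
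The cross term in $P|a_n|^2$ is at most $C|\Gamma_n|P|q_n|\le Cs_n$ in absolute value. Hence $P|a_n|^2\ge cs_n^2-Cs_n$. By (3.3) and the boundedness of $b$, $\liminf P|\zeta_n|^2>0$. This completes the proof of Theorem 2.1.

Assume next Condition 2.2, and take any sequence $P'\in\mathcal N_n(M)$. Subtracting (3.8) in case (ii) from (3.8) in case (i) gives, under sampling from $P'$,
$$n^{1/2}\{\hat\Sigma_n-\Sigma(P')\}/s_n=n^{1/2}(\mathbb P_n-P')\zeta_n+o_p(1).$$
Now (3.10) implies (2.2).

Suppose that (2.1) fails. Then there are $\delta>0$, a subsequence of sample sizes, and numbers $M_n\to\infty$ along it, such that the bracket in (2.1) with $M=M_n$ is at most $-\delta$. We may assume that $J_n\to J$ along this subsequence. By (3.9), choose positive $\epsilon_n\to0$ with $P|\zeta_n|^4\le n\epsilon_n^4$. Let $g_n$ be $\zeta_n1(|\zeta_n|\le\epsilon_nn^{1/2})$ minus its mean. Then $\sup|g_n|=o(n^{1/2})$ and
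$$P|g_n-\zeta_n|^2\le P|\zeta_n|^4/(n\epsilon_n^2)\to0 .$$
For each $\tau$, the distributions $P_{n,\tau}$ of Fact 3.1 eventually lie in $\mathcal N_n(M)$ for a fixed $M$. By (3.8) in case (ii),
$$n^{1/2}\{\Sigma(P_{n,\tau})-\Sigma\}/s_n=P\{\zeta_n\langle\tau,g_n\rangle\}+o(1)\to J\tau .$$
Apply Fact 3.1 with $H$ the identity. Along the subsequence, the maximal risk over $\mathcal N_n(M_n)$ has lower limit at least $E\ell(\xi)=\lim E\ell(Z_n)$. This contradiction proves (2.1). □

### 3.2 *The case $d=2$ with bounded densities: Theorem 2.3*

We need a continuity property, which will also be used in Subsection 3.3.

**LEMMA 3.1.** *If uniformly bounded densities $f_j$ on $R^2$ converge to $f$ in $L_1$, then their medians and their matrices $A$, $B$, $\Sigma$ converge to those of $f$.*

PROOF. The convex functions defining the medians converge pointwise, and the limit has a unique minimizer. So the medians $\theta_j$ converge to $\theta$, and $f_j(\cdot+\theta_j)\to f(\cdot+\theta)$ in $L_1$. The function $W$ is bounded. The function $Q$ is bounded outside the disc of radius $\epsilon$, and this disc contributes $O(\epsilon)$ to $A(f_j)$, uniformly in $j$. Hence $A(f_j)$ and $B(f_j)$ converge as claimed. Since $A(f)$ is invertible, so does $\Sigma(f_j)$. □

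*The upper bound.* Let $f\in\mathcal F_L$. Then $P(R\le r)\le\pi Lr^2$. The median lies in the open unit disc: otherwise $\langle\theta,X-\theta\rangle<0$ almost surely, contradicting $EU(X-\theta)=0$. In particular $R\le2$. For a unit vector $v$, the variable $\langle v,X\rangle$ has density at most $2L$, so
$$v^TBv\ge\tfrac14E\langle v,X-\theta\rangle^2\ge c,$$
with $c$ depending only on $L$. Also $v^TAv\ge\frac12v^T(I_2-B)v$, and $I_2-B$ has the same eigenvalues as $B$ because $\operatorname{tr}B=1$. Thus $\mathcal F_L\subset\mathcal P_K$ for some $K=K(L)$, and Theorem 2.1(a) applies.

*A dense set of difficult densities.* Write $u_\omega=(\cos\omega,\sin\omega)^T$. Let $\mathcal G$ consist of those $f\in\mathcal F_L$ with $\sup f<L$ such that, for some $\rho>0$ and with $\theta$ the median of $f$,
$$f(\theta+ru_\omega)=\tfrac L4(2+\cos3\omega),\qquad 0<r<\rho.\tag{3.11}$$
We show that $\mathcal G$ is dense. By mixing with the uniform density, it suffices to approximate an $f_1\in\mathcal F_L$ with $\sup f_1<L$. Let $\theta$ be its median. Define $f$ by (3.11) on a small disc of radius $\rho$ about $\theta$, and by
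$$f(x)=f_1(x)\{1+\alpha+\langle\gamma,U(x-\theta)\rangle\}$$
elsewhere. The requirements $\int f=1$ and $\int U(x-\theta)f(x)\,dx=0$ form a linear system for $(\alpha,\gamma)\in R^3$. As $\rho\downarrow0$, its matrix tends to the invertible matrix $\operatorname{diag}(1,B(f_1))$, and its right side is $O(\rho^2)$. Hence it has a solution of size $O(\rho^2)$. For small $\rho$ the resulting $f$ is a density with median $\theta$ and belongs to $\mathcal G$. It tends to $f_1$ in $L_1$ as $\rho\downarrow0$.

*Growth of $\Gamma_n$ on $\mathcal G$.* Fix $f\in\mathcal G$, and use coordinates centered at its median. For symmetric $a$ put $z(a)=a_{11}-a_{22}+2ia_{12}$, so that $z(Q(ru_\omega))=-e^{2i\omega}/r$. Identify $t\in R^2$ with a complex number. Differentiation gives
$$z(DQ(ru_\omega)[t])=\frac{3\bar te^{3i\omega}-te^{i\omega}}{2r^2}.$$
Integrate this against (3.11) over $h<r<\rho$. The region $r\ge\rho$ contributes $O(|t|)$, and therefore
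$$z(\Gamma_n[t])=\frac{3\pi L}{16}\,\bar t\log n+O(|t|).\tag{3.12}$$

*Two-point comparison.* We use Le Cam's method. Given $\mathcal O$, choose $f\in\mathcal O\cap\mathcal G$ and put $f_n=(1+hU_1)f$, where $U_1$ is the first coordinate of $U$ in the centered coordinates. Then $f_n\in\mathcal N_n(1)$, and $f_n\in\mathcal O$ for large $n$. Let $e_1=(1,0)^T$. Case (ii) of Proposition 3.1 and (3.2) give
$$\Sigma(f_n)-\Sigma(f)=hP(U_1\psi_n)+O(h)=h\,\Phi(\Gamma_n[A^{-1}Be_1])+O(h).$$
Both $|A^{-1}Be_1|$ and the constant in (3.3) have positive lower bounds depending only on $L$. By (3.12) there is $c_L>0$, depending only on $L$, such that
$$|\Sigma(f_n)-\Sigma(f)|>2c_Lh\log n$$
for all large $n$.

The chi-square divergence of the $n$-fold product of $f_n$ from that of $f$ is at most $(1+1/n)^n-1\le e-1$. Their total variation distance is therefore at most $\frac12(e-1)^{1/2}$. No estimate can lie within $c_Lh\log n$ of both $\Sigma(f)$ and $\Sigma(f_n)$. So the larger of the two error probabilities is at least
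$$\tfrac12\{1-\tfrac12(e-1)^{1/2}\}>1/6 .$$
This proves (2.3).

*Fixed densities.* Given the estimates $T_n$, let $\pi_n(f)$ be the probability in (2.3). For fixed $n$, the law of the sample is continuous in $f$ in total variation. Lemma 3.1 and Fatou's lemma then show that $\pi_n$ is lower semicontinuous on $\mathcal F_L$. Thus each set $\bigcup_{n\ge N}\{f:\pi_n(f)>1/6\}$ is open, and it is dense by (2.3). By Baire's theorem, the intersection of these sets over $N$ is a dense $G_\delta$. □

### 3.3 *The case $d=2$ with Hölder densities: Theorem 2.4*

Define an operator $V$ on the symmetric matrices by
$$V\tau=\frac{f(\theta)}2\int_0^{2\pi}Q(u_\omega)\langle\tau,Q(u_\omega)\rangle\,d\omega .$$
Since
$$Q(u_\omega)=\frac12\begin{pmatrix}1-\cos2\omega&-\sin2\omega\\-\sin2\omega&1+\cos2\omega\end{pmatrix},$$
the orthogonality of $1$, $\cos2\omega$ and $\sin2\omega$ shows that $V$ is the covariance operator of $G$. With $\theta=0$, we shall repeatedly use
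$$|f(x)-f(0)|\le C|x|^{\beta\wedge1}.\tag{3.13}$$

*Proof of* (a). The function $DQ$ is odd, so its integral over $h<R\le1$ vanishes. By (3.13), $\Gamma_n=O(1)$. Thus $\psi_n+\Phi(q_n)$ is uniformly bounded. Polar coordinates and (3.13) give
$$P\langle\tau,q_n\rangle^2=f(0)\log(1/h)\int_0^{2\pi}\langle\tau,Q(u_\omega)\rangle^2d\omega+O(1)=\langle\tau,V\tau\rangle\log n+O(1),$$
and likewise $s_n^2/\log n\to\pi f(0)$. Part (a) now follows from Theorem 2.1(b), because $-\Phi(G)$ and $\Phi(G)$ have the same law.

*Proof of* (2.6). By a diagonal argument it suffices to take densities $f_n$ with $\|f_n-f\|_\beta+\int|f_n-f|\to0$ and to show that, under $f_n$,
$$r_n\{\tilde\Sigma_n-\Sigma(f_n)\}\to(1+\beta)^{-1/2}Z\quad\text{in distribution}.\tag{3.14}$$
By Lemma 3.1, $A(f_n)\to A$, $B(f_n)\to B$, and the $f_n$ eventually belong to a single class $\mathcal P_K$. Translate each $f_n$ so that its median is $0$. By the same lemma $f_n(0)\to f(\theta)$, and (3.13) holds uniformly for the $f_n$. Proposition 3.1 and (3.6) give $\hat\theta_n=O_p(h)$ and $\hat B_n-B(f_n)=O_p(h)$.

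We have $h/\lambda\to0$ and $|D^k\tilde Q|\le C(R\vee\lambda)^{-k-1}$ for $k\le2$. On the event $|\hat\theta_n|\le\lambda/2$, whose probability tends to one, Taylor's theorem and (3.1) give
$$|\tilde A_n-\mathbb P_n\tilde Q+(\mathbb P_nD\tilde Q)[\hat\theta_n]|\le C|\hat\theta_n|^2\,\mathbb P_n(R\vee\lambda)^{-3}=O_p(h^2/\lambda).$$
The mean of $\mathbb P_nD\tilde Q$ is $O(1)$, by oddness and (3.13). Its variance is $O(h^2/\lambda^2)$, by (3.1). Hence
$$\tilde A_n=\mathbb P_n\tilde Q+O_p(h).$$
Expanding $f_n$ to order $m$ and using (2.4), we find the bias
$$\int\tilde Qf_n-A(f_n)=\int_0^{2\pi}Q(u_\omega)\int_0^\lambda\{w(r/\lambda)-1\}f_n(ru_\omega)\,dr\,d\omega=O(\lambda^{1+\beta})=O(h).$$

The variance calculation in (a), with $\log(1/\lambda)=(1+\beta)^{-1}\log(1/h)$ in place of $\log(1/h)$, shows that the covariance operator of $(\log n)^{-1/2}\tilde Q(X)$ tends to
$$J=V/(1+\beta).$$
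Lindeberg's condition holds because $\sup|\tilde Q|=O(1/\lambda)=o(n^{1/2})$. Since $r_nh\to0$, it follows that $r_n\{\tilde A_n-A(f_n)\}\to N(0,J)$ in distribution, while $r_n\{\hat B_n-B(f_n)\}\to0$ in probability. The delta method gives (3.14).

*Proof of* (2.5). Take $\theta=0$, and choose $\rho>0$ so that $f\ge f(0)/2$ on $R\le\rho$. Let $\eta$ be an infinitely differentiable function with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define
$$p_n(x)=\frac{f(0)}{(\log n)^{1/2}}\,\eta(R/\lambda)\{1-\eta(R/\rho)\}Q(x),\qquad g_n=\frac{p_n}f-\int p_n,$$
where $p_n/f$ is taken to be zero for $R\ge\rho$. Then $Pg_n=0$, $\int|p_n|=O\{(\log n)^{-1/2}\}$ and $\sup|g_n|=O(1/\lambda)=o(n^{1/2})$. Polar coordinates and (3.13) show that the covariance operator of $g_n$ tends to $J=V/(1+\beta)$.

The distribution $P_{n,\tau}$ of Fact 3.1 has density
$$f_{n,\tau}=\Big(1-h\Big\langle\tau,\int p_n\Big\rangle\Big)f+h\langle\tau,p_n\rangle .$$
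For $k\le m+1$ we have $\sup|D^kp_n|\le C(\log n)^{-1/2}\lambda^{-1-k}$. Treating increments shorter and longer than $\lambda$ separately, we obtain
$$h\|\langle\tau,p_n\rangle\|_\beta\le C|\tau|(\log n)^{-1/2}h\lambda^{-1-\beta}=C|\tau|(\log n)^{-1/2}.$$
Thus $f_{n,\tau}\in\mathcal H(\delta)$ for every fixed $\tau$ and all large $n$.

As $p_n$ is even and $U$ is odd, $\int Uf_{n,\tau}=0$. So the median of $f_{n,\tau}$ is exactly $0$. Consequently
$$r_n\{A(f_{n,\tau})-A\}=(\log n)^{-1/2}\int(Q-A)\langle\tau,p_n\rangle\to J\tau,$$
$$r_n\{B(f_{n,\tau})-B\}=(\log n)^{-1/2}\int(W-B)\langle\tau,p_n\rangle\to0 .$$
Hence $r_n\{\Sigma(f_{n,\tau})-\Sigma\}\to-\Phi(J\tau)$. Fact 3.1 with $H=-\Phi$ gives (2.5). □

## 4. Concluding remarks

(a) Bose and Chaudhuri (1993) raised the question of how best to divide the sample, and they proposed averaging over all divisions to restore permutation invariance. The bound (2.1) applies to all these estimates. Under their assumption, none has smaller local asymptotic maximal risk than $\hat\Sigma_n$, which is already symmetric in the observations and has no tuning parameter.

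(b) Step 2 of Proposition 3.1 explains why the split can be dropped. The expected number of observations within $O(n^{-1/2})$ of $\theta$ is bounded. Each has a negligible effect on $\hat\theta_n$, so $\hat\theta_n$ is unlikely to fall much closer than $n^{-1/2}$ to any of them.

(c) Our results concern convergence in probability, convergence in distribution and bounded loss functions, with $d$ fixed. We make no assertion about moments of $\hat\Sigma_n$. The estimate $\tilde\Sigma_n$ uses the value of $\beta$. When $\beta$ is unknown, Theorem 2.4(a) shows that $\hat\Sigma_n$ still has the rate $(\log n/n)^{1/2}$, with an asymptotic covariance larger by the factor $1+\beta$.
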